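# Markov Decision Processing Networks in Heavy Traffic: Optimal Single-Bottleneck Delay from Finite Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov Decision Processing Network (MDPN), queues are served by a finite-state Markov decision process, so each scheduling decision changes the service available later. The capacity region of these networks is known. We determine their optimal heavy-traffic delay at a single bottleneck.

Suppose that the service process is unichain, that arrivals are bounded and i.i.d. with non-vanishing workload variance, and that the arrival rate approaches the relative interior of a facet of the capacity region. At distance $\varepsilon$ from the facet, the least steady-state mean workload is $(V_A+V_S+o(1))/(2\varepsilon)$. Here $V_A$ is the arrival variance, and $V_S$ is the value of a linear program that finds the least variable way to supply the demand. The known throughput-optimal policy can exceed this optimum by an arbitrarily large factor.

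We attain the optimum with a slightly risk-averse policy that looks a fixed number of slots ahead and does not know the arrival rates. One choice of its parameter works at every such boundary point, with additive error $O(\varepsilon^{-1/2})$. For every weakly communicating service process, the policy is also throughput optimal, with mean backlog $O(1/\varepsilon)$ throughout the capacity region. The required horizon depends on the network and can be very long, but it does not depend on the load.

## 1 Introduction

We study delay in Markov Decision Processing Networks, the model of decision-dependent service introduced by Bhambay, Vasantam and Walton (2025). Their examples include quantum switches, assemble-to-order systems, ride-hailing platforms and call centers. In each case, serving a request uses a resource that a later request may need.

They characterize the capacity region and show that MaxWeight can fail to achieve it. They then recover throughput optimality with the Weighted Average Reward Policy (WARP). This policy solves an average-reward Markov decision process (MDP), with the queue lengths as weights, and follows the solution for an epoch that grows with the backlog.

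Two questions remain. How small can the delay be made? And how far ahead must a scheduler plan? We answer the first at a single bottleneck. For the second, we show that a fixed finite horizon is enough, both for throughput and for that optimal delay.

### 1.1 Delay under Decision-Dependent Service

#### 1.1.1 Service variance is a decision.

In a classical switch, a scheduler that never wastes bottleneck capacity minimizes the heavy-traffic workload. This fails for MDPNs. Two ways of running the servers can deliver the same mean rates with very different fluctuations. For instance, one may consume resources as they appear, while the other gambles on their later availability. Queues grow with these fluctuations, and an average-reward objective does not distinguish the two.

The quantity that governs delay is the least variance with which the servers can supply the demand. We call it the *service dispersion*, by analogy with channel dispersion (Polyanskiy, Poor and Verdú, 2010).

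#### 1.1.2 A margin for error.

A fixed amount of myopia or risk aversion changes the scheduling objective by a fixed fraction. One would expect this to cost a fixed fraction of capacity, which would be fatal in heavy traffic. However, the service process has finitely many extreme modes of operation. We use a norm whose gradient turns near-ties between these modes into exact ties. Below a positive threshold, errors in the objective then cost no capacity. Our policy spends this margin on truncating its horizon and on penalizing variance.

### 1.2 Contributions

Arrivals are bounded and i.i.d. throughout. Heavy-traffic statements concern a unichain service process, a single bottleneck and non-vanishing arrival variance.

1. We give a heavy-traffic lower bound on the steady-state workload of every policy, in terms of the service dispersion (Theorem 1).
2. We show that WARP can exceed this bound by an arbitrarily large factor, whatever its epoch lengths (Theorem 2).
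3. We introduce *Risk-Averse MaxWeight Planning* (RAMP), which has a fixed horizon, uses no epochs and tolerates computational error. For every weakly communicating service process and every small enough value of its parameter, it is throughput optimal with backlog $O(1/\varepsilon)$ (Theorem 3).
4. We prove that a single RAMP policy attains the lower bound at all single-bottleneck points (Theorem 4). This also identifies the optimal heavy-traffic constant for every positive linear holding cost (Corollary 1).

### 1.3 Literature Review

#### 1.3.1 Decision-dependent service.

MaxWeight is due to Tassiulas and Ephremides (1992). Çelik, Le and Modiano (2012) use state-action frequencies and frames for a server with switchover delay, and Bhambay et al. (2025) treat general MDPNs. Srikant (2026) gives linear-programming policies that guarantee a fraction of the capacity of a quantum switch. We know of no earlier heavy-traffic optimality theorem for general MDPNs.

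#### 1.3.2 Heavy traffic.

Stolyar (2004) proves that MaxWeight minimizes workload under resource pooling when the server state is uncontrolled. Dai and Lin (2008) treat stochastic processing networks. We use the steady-state drift method of Eryilmaz and Srikant (2012), together with a Poisson-equation correction of the kind used by Hurtado-Lange and Grosof (2026) for uncontrolled modulation. The form of our collapse function follows Wang, Maguluri and Javidi (2017).

The closest precedent for variance control is Atar, Castiel and Reiman (2024, 2025). They show that the diffusion coefficient of a parallel server system becomes a control when the static allocation is not unique. They prove a general lower bound for discounted cost and attain it for two classes and two servers. Our service process is an arbitrary unichain MDP, and our policy is not told the arrival rates or the bottleneck.

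#### 1.3.3 Risk and approximation.

The variance of a controlled chain goes back to Mandl (1971), and risk-sensitive dynamic programming to Howard and Matheson (1972). The standard guarantee for approximate MaxWeight is a matching fraction of capacity (Lin and Shroff, 2006).

The geometry behind our margin is older. The norm in Lemma 2 is a version of the convex set used by Dupuis and Ishii (1991) for normal reflection, and we do not claim that idea as new. Related consequences of finiteness are the perceptron boundedness theorem (Block and Levin, 1970) and the MaxWeight sensitivity bound of Sharifnassab, Tsitsiklis and Golestani (2020). We smooth Lyapunov functions in the spirit of Dupuis and Williams (1994).

### 1.4 Organization

Section 2 describes the model. Section 3 gives the lower bound, the counterexample and the policy. Sections 4 and 5 prove throughput optimality and heavy-traffic optimality. The appendices prove the supporting results.

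## 2 Model Description

### 2.1 Basic Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $\operatorname{sp}(f)=\max f-\min f$. Constants $K,K_0,K_1,\dots$ depend only on the service process and the bound $B$ below. Constants $C,M$ may also depend on the policy parameter and, in heavy traffic, on the limit point and the arrival family. They never depend on $\varepsilon$ or on the smoothing scale $s$ of Section 4. Unnumbered constants may change from line to line.

We use *Hoffman's bound* (Hoffman, 1952). For a fixed matrix $\mathsf M$, the distance from $\xi_0$ to a nonempty set $\{\xi:\mathsf M\xi\le b\}$ is at most a constant times $|[\mathsf M\xi_0-b]_+|$.

### 2.2 Network Model

There are $R$ queues, a finite set $\mathcal Z$ of server states and a finite set of actions. We call a state and an action $(z,a)$ a *pair*. Let $\mathcal F_t$ be the history up to and including the action $a(t)$.

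Given $\mathcal F_t$, the next server state $Z(t+1)$ and the schedule $\sigma(t)\in\mathbb Z_+^R$ have law $P(\cdot\mid Z(t),a(t))$. The arrivals $A(t)\in\mathbb Z_+^R$ are i.i.d. with mean $\lambda$. They are independent of $\mathcal F_t$ and of this transition. We assume $|\sigma(t)|,|A(t)|\le B$, where $B\ge1$. The queues satisfy

$$Q(t+1)=Q(t)+A(t)-\sigma(t)+U(t),\qquad U(t)=[\sigma(t)-Q(t)]_+ .$$

We write $\bar\sigma(z,a)$ for the mean schedule, and $Pf(z,a)=\mathbb E[f(Z(t+1))\mid z,a]$.

The service process is *unichain* if every stationary deterministic rule on $\mathcal Z$ has one recurrent class. This is the setting of Bhambay et al. (2025). It is *weakly communicating* if some set of states is mutually accessible and all other states are transient under every stationary rule. This weaker condition allows set-up times. Neither condition requires aperiodicity.

### 2.3 Policies

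A policy may be randomized and may depend on the history. A *stationary regime* of a policy is a stationary process that obeys the policy and the dynamics above. We repeatedly use the following fact, which follows by truncation: if $X$ and $X'$ have the same law and $X'-X$ is integrable, then $\mathbb E[X'-X]=0$.

Let $\mathcal X$ be the polytope of probability distributions $x$ on pairs such that

$$\sum_a x(z',a)=\sum_{z,a}x(z,a)P(z'\mid z,a),\qquad z'\in\mathcal Z .$$

For a function $f$ on pairs, write $f(x)=\sum_{z,a} x(z,a)f(z,a)$. For a reward $u$ on pairs, the Bellman equation is

$$g_u+h_u(z)=\max_a\{u(z,a)+Ph_u(z,a)\}.$$

Its *gap* is $\Delta_u(z,a)=g_u+h_u(z)-u(z,a)-Ph_u(z,a)\ge0$. Averaging over $x\in\mathcal X$ gives

$$\Delta_u(x)=g_u-u(x),\qquad g_u=\max_{x\in\mathcal X}u(x). \tag{1}$$

For the reward $u=p\cdot\bar\sigma$ we write $g(p)$, $h_p$ and $\Delta_p$.

**Lemma 1.** *(a) If the service process is weakly communicating, the Bellman equation has a solution with $\operatorname{sp}(h_u)\le K_0\|u\|$.*

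*(b) If it is unichain, $h_u$ is unique up to a constant, and $\operatorname{sp}(h_u-h_{u'})+\|\Delta_u-\Delta_{u'}\|\le K\|u-u'\|$.*

The proof is in Appendix A.

## 3 An Optimal Scheduling Scheme

### 3.1 Capacity Region

Let $\mathcal C=\{\lambda\in\mathbb R^R:\lambda\le\bar\sigma(x)\text{ for some }x\in\mathcal X\}$. In a stationary regime, the law $x$ of $(Z,a)$ lies in $\mathcal X$, and $\lambda=\bar\sigma(x)-\mathbb EU$. So $\lambda\in\mathcal C$ is necessary for stability. The *slack* of $\lambda$ is

$$\varepsilon=\min\{g(n)-n\cdot\lambda:\ n\ge0,\ |n|=1\}.$$

It is positive exactly on the interior of $\mathcal C$. A Markov policy is *throughput optimal* if, whenever $\varepsilon>0$, the chain $(Q,Z)$ returns to a fixed finite set in finite mean time from every state.

**Assumption 1 (Single bottleneck).** The point $\lambda^*$ lies in the relative interior of a facet $F$ of $\mathcal C$, with outer unit normal $\nu\ge0$. As $\varepsilon\downarrow0$, the arrival laws satisfy

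$$\nu\cdot\lambda=g(\nu)-\varepsilon,\qquad|\lambda-\lambda^*|=O(\varepsilon),\qquad V_A^\varepsilon:=\operatorname{Var}(\nu\cdot A)\to V_A>0 .$$

For small $\varepsilon$, this $\varepsilon$ is the slack. The condition on $\lambda^*$ excludes only the faces of dimension at most $R-2$. Some components of $\nu$ may vanish. The *workload* is $\nu\cdot Q$.

### 3.2 Service Dispersion and a Lower Bound

For a unichain service process and a unit vector $n\ge0$, define

$$v_n(z,a)=\operatorname{Var}\big(n\cdot\sigma(t)+h_n(Z(t+1))\mid z,a\big).$$

This counts the randomness of current service and the randomness in the value of the next server state. By Lemma 1, $v_n$ is Lipschitz in $n$.

**Definition 1.** The *service dispersion* at $\lambda'\in F$ is

$$V_S(\lambda')=\min\{v_\nu(x):\ x\in\mathcal X,\ \bar\sigma(x)\ge\lambda'\}.$$

**Theorem 1.** *Suppose that the service process is unichain and Assumption 1 holds. There is a $C$ such that, for small $\varepsilon$, every stationary regime of every policy satisfies*

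$$\mathbb E[\nu\cdot Q]\ \ge\ \frac{V_A^\varepsilon+V_S(\lambda^*)}{2\varepsilon}-C .$$

*Proof.* We may assume that the left side is finite. Put $W=\nu\cdot Q-h_\nu(Z)+\max h_\nu\ge0$. The Bellman equation gives

$$W(t+1)-W(t)=D(t)+Y(t)-\varepsilon,\qquad Y(t)=\Delta_\nu(Z(t),a(t))+\nu\cdot U(t)\ge0. \tag{2}$$

Here $D(t)$ is $\nu\cdot A(t)-\nu\cdot\sigma(t)-h_\nu(Z(t+1))$ minus its conditional mean. Its conditional variance is $V_A^\varepsilon+v_\nu(Z(t),a(t))$. Both $D$ and $Y$ are bounded.

Stationarity of $W$ gives $\mathbb EY=\varepsilon$. Hence $\mathbb E(D+Y-\varepsilon)^2=\mathbb ED^2+O(\varepsilon)$. Stationarity of $W^2$ now gives

$$2\varepsilon\,\mathbb E[\nu\cdot Q]=V_A^\varepsilon+v_\nu(x)+2\,\mathbb E[WY]+O(\varepsilon), \tag{3}$$

where $x$ is the law of $(Z,a)$.

We have $WY\ge0$ and $\bar\sigma(x)\ge\lambda$. By Hoffman's bound, $x$ is within $O(\varepsilon)$ of the feasible set defining $V_S(\lambda^*)$. Thus $v_\nu(x)\ge V_S(\lambda^*)-O(\varepsilon)$. ∎

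### 3.3 A Counterexample: WARP Is Not Heavy-Traffic Optimal

**Theorem 2.** *For each integer $b\ge3$ there is a unichain MDPN satisfying Assumption 1 with $(V_A+V_S(\lambda^*))/2=1/3$, in which the stationary regimes of WARP satisfy*

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon\,\mathbb E[\nu\cdot Q]\ge\frac13+\frac{b-3}4$$

*for every choice of epoch lengths and tie-breaking rule.*

*Proof.* Take two queues, one server state and three actions. Put $m_1=1+\sqrt2$ and $m_2=1+1/\sqrt2$. For $r=1,2$, action $r$ serves $b$ jobs of queue $r$ with probability $m_r/b$, and otherwise serves nothing. Action 3 serves one job from each queue.

The three mean schedules lie on the facet with normal $\nu=(1,\sqrt2)/\sqrt3$. The point $\lambda^*=(1,1)$ is in its relative interior, and action 3 shows that $V_S(\lambda^*)=0$. Let $A_1\equiv1$, and let $A_2\in\{0,2\}$ have mean $1-\varepsilon\sqrt{3/2}$. Then $V_A=2/3$.

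The mean of action 3 is a strict convex combination of the other two. So action 3 maximizes $q\cdot\bar\sigma$ only if $q_2=\sqrt2\,q_1$. This never occurs in a stationary regime, since $Q$ is an integer vector with $Q_1\ge1$. WARP therefore uses only actions $r=1,2$. Their variances are $\nu_r^2m_r(b-m_r)\ge(b-3)/2$, and (3) gives the claim. ∎

### 3.4 Risk-Averse MaxWeight Planning (RAMP)

The policy has one parameter $\gamma\in(0,1)$. Set $\beta=1-\gamma^2$ and $H=\lceil\gamma^{-3}\rceil$. For a unit vector $n\ge0$ and $f:\mathcal Z\to\mathbb R$, define

$$Sf(z,a)=-\frac1\gamma\log\mathbb E\Big[e^{-\gamma\,(n\cdot\sigma(t)+\beta f(Z(t+1)))}\,\Big|\,z,a\Big],\qquad Tf(z)=\max_aSf(z,a).$$

> **RAMP.** In state $(q,z)$ with $q\ne0$, put $n=q/|q|$ and give action $a$ the score $S(T^{H-1}0)(z,a)$. Choose any action whose score is within $\gamma^2$ of the largest. If $q=0$, choose any action.

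The score is a risk-averse value of the weighted service in the next $H$ slots. With one slot, no risk aversion and no tolerance, the rule would be MaxWeight. The tolerance means that scores are needed only to accuracy $\gamma^2/2$. They may therefore come from a finite table of directions, a function approximator, or a sufficiently accurate estimate of $P$.

We say that a pair $(z,a)$ is *allowed at $q$* if RAMP may choose $a$ in state $(q,z)$.

**Proposition 1.** *The following hold for all sufficiently small $\gamma$.*

*(a) If the service process is weakly communicating, there is a function $\psi(z;q)$, Lipschitz in $q\in\mathbb R^R_+$, such that every pair allowed at $q$ satisfies*

$$q\cdot\bar\sigma(z,a)+P\psi(z,a;q)-\psi(z;q)\ \ge\ g(q)-\delta|q|,\qquad\text{where }\delta=K_1\gamma. \tag{4}$$

*(b) If it is unichain, every pair allowed at $q\ne0$ satisfies $\Delta_u(z,a)\le K\gamma^2$ for the reward $u=n\cdot\bar\sigma-\frac\gamma2v_n$, where $n=q/|q|$.*

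The proof is in Appendix A. Part (a) says that RAMP nearly maximizes weighted throughput. Part (b) says that its leading departure from that objective is a penalty on $v_n$.

## 4 Throughput Optimality

**Theorem 3.** *Suppose that the service process is weakly communicating. There is a $\gamma_0>0$, depending only on the service process and $B$, with the following property. For each $\gamma\le\gamma_0$ there is a $C$ such that, for every arrival law with slack $\varepsilon>0$ and every initial state, RAMP satisfies*

$$\limsup_{t\to\infty}\mathbb E\exp\big(\varepsilon|Q(t)|/C\big)\le C .$$

*The same bound holds in every stationary regime. Every Markov version of RAMP is throughput optimal and has a stationary regime.*

### 4.1 Three Lyapunov Lemmas

These lemmas are proved in Appendix B. The first supplies the margin.

**Lemma 2.** *Let $\mathcal D$ be a finite subset of a Euclidean space of positive dimension, and let $\omega\in(0,1]$. There are a number $\mu>0$ and a norm $N$, with $|p|\le N(p)\le2|p|$, such that the following holds. At every point $p$ where $N$ is differentiable, the gradient $y=\nabla N(p)$ satisfies $1\le|y|\le2$ and $\big|y-p/|p|\big|\le\omega$, and*

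$$d\in\mathcal D,\quad d\cdot p\le\mu|p|\quad\Longrightarrow\quad d\cdot y\le0. \tag{5}$$

The second lemma replaces timescale separation. Fix $s\ge1$. For $p\in\mathbb R^R$, let $E_s(p)$ be the set of pairs allowed at some $q\in\mathbb Z_+^R$ with $|q-p|\le s$. Call $x$ *available at $p$* if it is an extreme point of $\mathcal X$ supported on $E_s(p)$.

**Lemma 3.** *Let $G:\mathbb R^R\to\mathbb R$ be $\Lambda$-Lipschitz, let $f$ be a function on pairs with $\|f\|\le\Lambda$, and let $\Omega\subset\mathbb R^R$ be a Borel set. Suppose that, for almost every $p\in\Omega$ within distance $s$ of $\mathbb R_+^R$:*

*(i) $\nabla G(p)\cdot(\lambda-\bar\sigma(x))+f(x)\le0$ for every $x$ available at $p$;*

*(ii) $\partial_rG(p)\le0$ whenever $p_r\le s+B$.*

*Then there is a function $\Phi(q,z)$ with $|\Phi(q,z)-G(q)|\le K\Lambda s$ and the following properties. Under RAMP, the process $\Phi(t)=\Phi(Q(t),Z(t))$ has increments bounded by $K\Lambda$. Whenever the ball of radius $s$ about $Q(t)$ lies in $\Omega$,*

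$$\mathbb E[\Phi(t+1)-\Phi(t)\mid\mathcal F_t]+f(Z(t),a(t))\le K\Lambda/s .$$

The third is a form of the drift bound of Hajek (1982).

**Lemma 4.** *Let an adapted process $\Phi(t)$ have increments bounded by $J$. Suppose that its conditional drift is at most $-\eta$ whenever $\Phi(t)>\phi_0$, where $0<\eta\le J$. Put $\alpha=\eta/(3J^2)$. If $\Phi(0)$ is deterministic or the process is stationary, then*

$$\limsup_{t\to\infty}\mathbb E\cosh\big(\alpha[\Phi(t)-\phi_0]_+\big)\le2 .$$

### 4.2 Proof of Theorem 3

Let $x$ be available at $p$. Each pair in its support satisfies (4) at some $q$ within distance $s$ of $p$. At a cost of $Cs$, we may evaluate $\psi$ at one common such point and replace $q$ by $p$ in the other terms. Averaging over $x$ cancels $\psi$ and gives

$$p\cdot(\bar\sigma(x')-\bar\sigma(x))\le\delta|p|+Cs,\qquad x'\in\mathcal X. \tag{6}$$

Let $\mathcal D$ consist of the vectors $\pm e_r$ and the differences $\bar\sigma(x')-\bar\sigma(x)$ over extreme points $x,x'$ of $\mathcal X$. Take $N$ and $\mu$ from Lemma 2 with $\omega=1$. Choose $\gamma_0$ so that Proposition 1 applies and $\delta\le\mu/2$.

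We apply Lemma 3 with $G=N$, $f\equiv\varepsilon$, $\Lambda=2B$ and $\Omega=\{|p|\ge Ms\}$, where $M$ is large. Let $p\in\Omega$ be within distance $s$ of the orthant, and put $y=\nabla N(p)$. Implication (5) has three consequences.

- Since $-p_r\le s\le\mu|p|$, we have $y\ge0$.
- If $p_r\le s+B$, then $y_r\le0$. This is condition (ii).
- If $x$ is available, then (6) gives $y\cdot\bar\sigma(x')\le y\cdot\bar\sigma(x)$ for every extreme $x'$. Hence $y\cdot\bar\sigma(x)=g(y)$.

So an available $x$, which is only approximately optimal for $p$, is exactly optimal for $y$. By the definition of slack,

$$y\cdot(\lambda-\bar\sigma(x))=y\cdot\lambda-g(y)\le-\varepsilon|y|\le-\varepsilon .$$

This is condition (i).

Take $s=\max(1,2K\Lambda/\varepsilon)$. Since $\varepsilon\le B$, we have $s\le C/\varepsilon$. The resulting $\Phi$ has bounded increments, is within $C/\varepsilon$ of $N(Q)$, and has drift at most $-\varepsilon/2$ when $|Q|\ge(M+1)s$. Lemma 4, with $\phi_0=C/\varepsilon$, gives the exponential bound. Foster's criterion gives the final assertion. ∎

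**Remark 1.** The proof uses only (4). It therefore applies to any policy that satisfies (4) with $\delta\le\mu/2$, including the risk-neutral version of RAMP. Risk aversion is needed only for the next section.

## 5 Heavy-Traffic Optimality

**Theorem 4.** *Suppose that the service process is unichain. There is a $\gamma_1>0$, depending only on the service process and $B$, such that the following holds for each fixed $\gamma\le\gamma_1$. For every $\lambda^*$ and every family of arrival laws satisfying Assumption 1, all stationary regimes of RAMP satisfy*

$$\mathbb E[\nu\cdot Q]=\frac{V_A^\varepsilon+V_S(\lambda^*)}{2\varepsilon}+O(\varepsilon^{-1/2}).$$

The error constant may depend on $\lambda^*$, but $\gamma_1$ does not. By (3), we must show that RAMP wastes capacity only when the workload is small, and that it selects the least variable mix of actions.

### 5.1 State Space Collapse and Variance Selection

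Let $\Pi$ be the orthogonal projection onto $\nu^\perp$, and define the cone $\mathcal K(\rho)=\{p:|\Pi p|\le\rho\,\nu\cdot p\}$. The next two propositions hold in the setting of Theorem 4, for small $\varepsilon$. They are proved in Appendix C.

**Proposition 2.** *There is a $K_2$ such that, with $\rho=K_2\gamma$,*

$$\mathbb P\big(Q\notin\mathcal K(2\rho),\ |Q|\ge m\big)\le Ce^{-m/C},\qquad m\ge0 .$$

**Proposition 3.** *(a) If $Q(t)\in\mathcal K(2\rho)$ and $|Q(t)|$ exceeds a constant, then $Y(t)=0$.*

*(b) We have $\mathbb E\,v_\nu(Z,a)\le V_S(\lambda^*)+O(\sqrt\varepsilon)$.*

*Proof of Theorem 4.* Theorem 1 gives the lower bound. Theorem 3 shows that $\mathbb E|Q|<\infty$, so (3) applies.

Propositions 2 and 3(a) give $\mathbb P(Y>0,|Q|\ge m)\le Ce^{-m/C}$. Recall that $W\le|Q|+K$, that $Y$ is bounded and that $\mathbb EY=\varepsilon$. Splitting at $|Q|=m$ gives

$$\mathbb E[WY]\le(m+K)\varepsilon+C(1+m)e^{-m/C}.$$

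Taking $m$ to be a large multiple of $\log(1/\varepsilon)$ makes this $O(\varepsilon\log(1/\varepsilon))$. Substitute this bound and Proposition 3(b) into (3). ∎

### 5.2 Optimal Holding Costs

For costs $c_r>0$, let $J^*(\varepsilon)$ be the infimum of $\mathbb E[c\cdot Q]$ over all policies and stationary regimes.

**Corollary 1.** *For a unichain service process, under Assumption 1,*

$$\lim_{\varepsilon\downarrow0}\varepsilon J^*(\varepsilon)=\frac{V_A+V_S(\lambda^*)}2\ \min_{r:\,\nu_r>0}\frac{c_r}{\nu_r}.$$

*Proof.* Let $r^*$ attain the minimum. The lower bound follows from Theorem 1, since $c\cdot Q\ge(c_{r^*}/\nu_{r^*})\,\nu\cdot Q$.

For the upper bound, choose weights $b_r>0$ and run RAMP on the rescaled network $\tilde Q_r=b_rQ_r$. The proofs of Theorems 3 and 4 are unchanged on this rescaled lattice. Its bottleneck normal is $\tilde\nu_r=\nu_r/(kb_r)$, where $k^2=\sum_r\nu_r^2/b_r^2$. The workload and slack are divided by $k$, and both variances by $k^2$. So Theorem 4 gives the same formula for $\mathbb E[\nu\cdot Q]$.

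By Proposition 2, the component of $\tilde Q$ orthogonal to $\tilde\nu$ has mean length at most $2K_2\gamma\,\mathbb E[\tilde\nu\cdot\tilde Q]+O(1)$. Hence

$$\mathbb E[c\cdot Q]\le\left(\frac{\sum_rc_r\nu_r/b_r^2}{\sum_r\nu_r^2/b_r^2}+K\gamma\right)\mathbb E[\nu\cdot Q]+O(1),$$

where $K$ now depends on $b$ and $c$ but not on $\gamma$. Let $\varepsilon\to0$, then $\gamma\to0$, and then $b_{r^*}\to0$. ∎

With $c_r\equiv1$, Little's law converts this into the optimal mean delay. Unlike the policy of Theorem 4, the weighted policies used here depend on the facet.

## 6 Conclusions

At a single bottleneck of a unichain MDPN, optimal delay is governed by a linear program over the same state-action frequencies that define the capacity region. Maximizing weighted throughput does not solve this program. A fixed amount of lookahead with a small fixed aversion to risk does, and it loses no capacity.

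Our thresholds on $\gamma$ can be extremely small, and RAMP still solves a dynamic program on the server states. The results therefore do not remove the curse of dimensionality. With several simultaneous bottlenecks, or without the unichain assumption, we prove the $O(1/\varepsilon)$ bound but do not identify the optimal constant.

## References

- Atar, R., Castiel, E. and Reiman, M. I. (2024). Parallel server systems under an extended heavy traffic condition: a lower bound. *Ann. Appl. Probab.* 34.
- Atar, R., Castiel, E. and Reiman, M. I. (2025). Asymptotic optimality of switched control policies in a simple parallel server system under an extended heavy traffic condition. *Stochastic Systems*.
- Bhambay, S., Vasantam, T. and Walton, N. (2025). Markov decision processing networks. arXiv:2509.24541.
- Block, H. D. and Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26.
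- Çelik, G. D., Le, L. B. and Modiano, E. (2012). Dynamic server allocation over time-varying channels with switchover delay. *IEEE Trans. Inform. Theory* 58.
- Dai, J. G. and Lin, W. (2008). Asymptotic optimality of maximum pressure policies in stochastic processing networks. *Ann. Appl. Probab.* 18.
- Dupuis, P. and Ishii, H. (1991). On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.* 35.
- Dupuis, P. and Williams, R. J. (1994). Lyapunov functions for semimartingale reflecting Brownian motions. *Ann. Probab.* 22.
- Eryilmaz, A. and Srikant, R. (2012). Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems* 72.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
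- Howard, R. A. and Matheson, J. E. (1972). Risk-sensitive Markov decision processes. *Management Science* 18.
- Hurtado-Lange, D. and Grosof, I. (2026). Markov modulated JSQ in heavy traffic via the Poisson equation. arXiv:2603.00387.
- Lin, X. and Shroff, N. B. (2006). The impact of imperfect scheduling on cross-layer congestion control in wireless networks. *IEEE/ACM Trans. Netw.* 14.
- Mandl, P. (1971). On the variance in controlled Markov chains. *Kybernetika* 7.
- Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56.
- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
- Sharifnassab, A., Tsitsiklis, J. N. and Golestani, S. J. (2020). Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. *Stochastic Systems* 10.
- Srikant, R. (2026). LP-based algorithms for scheduling in a quantum switch. arXiv:2603.27812.
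- Stolyar, A. L. (2004). MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic. *Ann. Appl. Probab.* 14.
- Tassiulas, L. and Ephremides, A. (1992). Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control* 37.
- Wang, C.-H., Maguluri, S. T. and Javidi, T. (2017). Heavy traffic queue length behavior in switches with reconfiguration delay. arXiv:1701.05598.

## Appendix A: Dynamic Programming Estimates

### A.1 Proof of Lemma 1

(a) The Bellman equation of a finite weakly communicating MDP has a solution with constant gain (Puterman, 1994, Chapters 8 and 9). For a deterministic rule $\pi$, require that $\Delta_u\ge0$, with equality on the pairs of $\pi$. This is a linear system in $(g_u,h_u)$ whose right side is linear in $u$. One of these finitely many systems is solvable, and Hoffman's bound gives the estimate.

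(b) Let $h,h'$ be solutions, with maximizing rules $\pi,\pi'$. By (1) their gains agree. So $f=h-h'$ satisfies $P_{\pi'}f\le f\le P_\pi f$. The maximizers of $f$ are therefore closed under $\pi$, and its minimizers are closed under $\pi'$. If $f$ were not constant, combining the two rules would give two recurrent classes. This proves uniqueness.

Normalize $h_u$ to vanish at a fixed state. On the closed polyhedral cone of rewards for which $\pi$ is maximizing, $(g_u,h_u)$ is the unique solution of the evaluation equations of $\pi$, and so is linear in $u$. These finitely many cones cover the reward space. Thus $(g_u,h_u)$ is continuous and piecewise linear, hence Lipschitz. ∎

### A.2 Proof of Proposition 1

Let $X$ take values in an interval of length $\ell$, and put $\mathrm{ce}_\tau(X)=-\tau^{-1}\log\mathbb Ee^{-\tau X}$, with $\mathrm{ce}_0(X)=\mathbb EX$. The second and third derivatives of $\tau\mapsto\log\mathbb Ee^{-\tau X}$ are bounded by $\ell^2/4$ and $\ell^3$. Taylor's theorem gives

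$$0\le\mathbb EX-\mathrm{ce}_\tau(X)\le\frac{\tau\ell^2}8,\qquad\Big|\mathrm{ce}_\tau(X)-\mathbb EX+\frac\tau2\operatorname{Var}X\Big|\le\frac{\tau^2\ell^3}6. \tag{7}$$

The operator $T$ is monotone, and $T(f+k)=Tf+\beta k$ for constants $k$. So it is a $\beta$-contraction, with a fixed point $f^*=f^*_n$ taking values in $[0,B/\gamma^2]$. Also $\|f^*_n-f^*_{n'}\|\le B|n-n'|/\gamma^2$.

The RAMP scores differ from $Sf^*$ by at most $\beta^HB/\gamma^2\le B\gamma^{-2}e^{-1/\gamma}$. For small $\gamma$ this is at most $\gamma^2/2$. Every allowed pair therefore satisfies

$$Sf^*(z,a)\ge f^*(z)-2\gamma^2. \tag{8}$$

**Part (a).** Choose $h_n$ with $0\le h_n\le K_0B$. By (7), $Th_n\ge h_n+g(n)-K\gamma$. Thus $f_0=h_n+(g(n)-K\gamma)/\gamma^2$ satisfies $Tf_0\ge f_0$. It follows that $f^*\ge f_0$, and so $(1-\beta)f^*\ge g(n)-K\gamma$.

For an allowed pair, (7) and (8) give

$$n\cdot\bar\sigma+\beta Pf^*-\beta f^*(z)\ \ge\ (1-\beta)f^*(z)-2\gamma^2\ \ge\ g(n)-K_1\gamma .$$

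This is (4) with $\psi(z;q)=\beta|q|f^*_{q/|q|}(z)$ and $\psi(z;0)=0$. This function is Lipschitz in $q$.

**Part (b).** Put $\phi=f^*-\min f^*$ and $\ell=\operatorname{sp}(f^*)$. The fixed-point equation says that $\phi$ solves the average-reward Bellman equation for the reward $u'=S\phi-P\phi$, with gap $\Delta_{u'}=f^*-Sf^*$. By (7),

$$\|u'-n\cdot\bar\sigma\|\le\gamma^2\ell+\gamma(B+\ell)^2/8 .$$

Lemma 1 then gives

$$\ell\le K_0\big(B+\gamma^2\ell+\gamma(B+\ell)^2/8\big). \tag{9}$$

We claim that $\ell<2K_0B$. Keep $\beta$ fixed, and replace the risk parameter in $S$ by $\tau\in[0,\gamma]$. The fixed point is continuous in $\tau$, and (9) holds throughout. For small $\gamma$, (9) excludes the value $\ell=2K_0B$. At $\tau=0$ the quadratic term is absent, so $\ell<2K_0B$ there. The claim follows by continuity.

Consequently $\|u'-n\cdot\bar\sigma\|\le K\gamma$, and Lemma 1 gives $\operatorname{sp}(\phi-h_n)\le K\gamma$. The conditional variance of $n\cdot\sigma+\beta\phi(Z(t+1))$ is therefore within $K\gamma$ of $v_n$. The second estimate in (7) now yields

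$$\big\|u'-n\cdot\bar\sigma+\tfrac\gamma2v_n\big\|\le K\gamma^2 .$$

By (8), $\Delta_{u'}\le2\gamma^2$ on allowed pairs. Lemma 1(b) completes the proof. ∎

## Appendix B: Proofs of the Lyapunov Lemmas

### B.1 Proof of Lemma 2

Discard $0$ from $\mathcal D$ and normalize the remaining vectors to unit length. This affects only the value of $\mu$. Let $m$ be the dimension of the space. Call a subspace a *flat* if it is spanned by a subset of $\mathcal D$; this includes $\{0\}$. Choose $\theta\in(0,1]$ so that $\operatorname{dist}(d,L)\ge\theta$ for every flat $L$ and every $d\in\mathcal D\setminus L$.

Put $t_0=0$ and $t_k=\frac\omega2(\theta/4)^{m-k}$ for $1\le k\le m$. Put $\ell_k=(1-t_k^2)^{1/2}$, and define

$$N(p)=\max_{L\text{ a flat}}\ \operatorname{dist}(p,L)/\ell_{\dim L}.$$

This is a norm, and $|p|\le N(p)\le2|p|$.

Let $N$ be differentiable at $p$. By scaling, assume $N(p)=1$. Let a flat $L$ of dimension $k<m$ attain the maximum, and let $p^\perp$ be the component of $p$ orthogonal to $L$. Then

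$$y=p^\perp/\ell_k^2,\qquad|p^\perp|=\ell_k\le|p|\le1,\qquad|p-p^\perp|\le t_k .$$

So $|y|=1/\ell_k\in[1,2]$, and $\big|y-p/|p|\big|\le(t_k^2+t_k)/\ell_k\le2t_k\le\omega$.

Now suppose that $d\in\mathcal D$ and $d\cdot y>0$. Then $d\notin L$. Let $e$ be the unit vector along the component of $d$ orthogonal to $L$, so that $e\cdot p>0$. The flat $L+\mathbb Rd$ has dimension $k+1$, and hence $\ell_k^2-(e\cdot p)^2\le\ell_{k+1}^2$. Thus

$$e\cdot p\ge(t_{k+1}^2-t_k^2)^{1/2}>\tfrac34t_{k+1}.$$

Since $t_k\le\theta t_{k+1}/4$,

$$d\cdot p\ \ge\ \theta\,e\cdot p-t_k\ >\ \tfrac\theta2t_{k+1}\ \ge\ \omega(\theta/4)^m|p| .$$

This proves (5), with $\mu=\omega(\theta/4)^m$ for unit vectors. ∎

### B.2 Proof of Lemma 3

Fix a point $p$ at which (i) holds. Consider the following inequalities for a function $\xi$ on $\mathcal Z$:

$$P\xi(z,a)-\xi(z)\le-\nabla G(p)\cdot(\lambda-\bar\sigma(z,a))-f(z,a),\qquad(z,a)\in E_s(p). \tag{10}$$

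By Farkas' lemma, they are solvable if the right side has nonnegative mean under every $x\in\mathcal X$ supported on $E_s(p)$. Such $x$ form a face of $\mathcal X$, whose extreme points are the available ones. So (i) gives solvability.

Let $\xi(\cdot\,;p)$ be the solution of least Euclidean norm, and set $\xi(\cdot\,;p)=0$ at all other $p$. This function is measurable. There are finitely many possible sets $E_s(p)$, so Hoffman's bound gives $\|\xi\|\le K\Lambda$.

Let $\zeta$ be a fixed smooth probability density on the unit ball, and write $\tilde\varphi(q)=\int\varphi(q+sw)\zeta(w)\,dw$. If $\varphi$ is bounded, then $\tilde\varphi$ is Lipschitz with constant $K\sup|\varphi|/s$. Define

$$\Phi(q,z)=\tilde G(q)+\tilde\xi(z;q).$$

Since $|Q(t+1)-Q(t)|\le2B$, the bounds on $|\Phi-G|$ and on the increments follow.

Both $\nabla\tilde G$ and $\tilde\xi$ are $(K\Lambda/s)$-Lipschitz. Hence, with $Q=Q(t)$,

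$$\Phi(t+1)-\Phi(t)\le\nabla\tilde G(Q)\cdot(A-\sigma+U)+\tilde\xi(Z(t+1);Q)-\tilde\xi(Z(t);Q)+K\Lambda/s .$$

Suppose that the ball of radius $s$ about $Q$ lies in $\Omega$. If $U_r>0$, then $Q_r<B$, and (ii) gives $\partial_r\tilde G(Q)\le0$. So the term involving $U$ is nonpositive.

The pair $(Z(t),a(t))$ lies in $E_s(p)$ for every $p$ in the ball. Take conditional expectations and average (10) over the ball. This gives the drift bound. ∎

### B.3 Proof of Lemma 4

Put $\Psi(\phi)=\cosh(\alpha[\phi-\phi_0]_+)$. Then $\Psi'=0$ below $\phi_0$, and $\Psi'\ge\alpha(\Psi-1)$ everywhere. Within distance $J$ of $\phi$, we have $\Psi''\le\alpha^2e^{1/3}\Psi(\phi)$. Taylor's theorem gives

$$\mathbb E[\Psi(\Phi(t+1))\mid\mathcal F_t]\le(1-\alpha\eta/2)\Psi(\Phi(t))+\alpha\eta .$$

Iterating, $\mathbb E[\Psi(\Phi(t))\mid\mathcal F_0]\le(1-\alpha\eta/2)^t\Psi(\Phi(0))+2$. This proves the claim for a deterministic start. In the stationary case, truncate $\Psi$, let $t\to\infty$, and then remove the truncation. ∎

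## Appendix C: Proofs for Heavy Traffic

Put $I=\{r:\nu_r=0\}$. Let $\mathcal X_\nu=\{x\in\mathcal X:\nu\cdot\bar\sigma(x)=g(\nu)\}$, which is a face of $\mathcal X$. Then

$$F=\bar\sigma(\mathcal X_\nu)-\operatorname{cone}\{e_r:r\in I\}. \tag{11}$$

Every smallness condition on $\gamma$ below depends only on a facet and, in C.2, on one of finitely many vectors attached to that facet. There are finitely many facets, so one $\gamma_1$ meets all the conditions.

### C.1 Proof of Proposition 2

If $R=1$, then $Q$ always lies in the cone, so assume $R\ge2$. Choose $\eta\in(0,1]$ such that $\lambda^*+e\in F$ for all $e\in\nu^\perp$ with $|e|\le\eta$.

Apply Lemma 2 in $\nu^\perp$, with $\omega=1$, to the vectors $\pm\Pi e_r$ and $\Pi(\bar\sigma(x')-\bar\sigma(x))$, where $x,x'$ range over the extreme points of $\mathcal X$. Call the resulting norm $N_1$ and the margin $\mu_1$. Set $\rho=8\delta/\mu_1=K_2\gamma$, and take $\gamma$ small enough that $\rho\le1$. We apply Lemma 3 with

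$$G(p)=N_1(\Pi p)-\rho\,\nu\cdot p,\qquad f\equiv\eta/2,\qquad\Omega=\{|p|\ge Ms,\ |\Pi p|\ge\rho|p|/4\}.$$

Let $p\in\Omega$ be within distance $s$ of the orthant, so that $\nu\cdot p\ge-s$. Put $y=\nabla N_1(\Pi p)\in\nu^\perp$.

**Condition (i).** Let $x$ be available at $p$, and let $x'$ be an extreme point of $\mathcal X_\nu$. Then $0\le\nu\cdot(\bar\sigma(x')-\bar\sigma(x))\le B$. For large $M$, (6) gives

$$\Pi p\cdot(\bar\sigma(x')-\bar\sigma(x))\le\delta|p|+Cs\le2\delta|p|\le\mu_1|\Pi p| .$$

By (5), $y\cdot\bar\sigma(x')\le y\cdot\bar\sigma(x)$. For $r\in I$ we have $-e_r\cdot\Pi p=-p_r\le s$, and so $y_r\ge0$. By (11), $y\cdot\lambda'\le y\cdot\bar\sigma(x)$ for every $\lambda'\in F$.

Taking $\lambda'=\lambda^*+\eta y/|y|$ gives $y\cdot(\lambda^*-\bar\sigma(x))\le-\eta$. Since $\nu\cdot\bar\sigma(x)\le\nu\cdot\lambda+\varepsilon$,

$$\nabla G(p)\cdot(\lambda-\bar\sigma(x))\le-\eta+2|\lambda-\lambda^*|+\rho\varepsilon\le-\eta/2$$

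for small $\varepsilon$.

**Condition (ii).** If $p_r\le s+B$, then $\Pi e_r\cdot\Pi p=p_r-\nu_r\,\nu\cdot p\le2s+B$. For large $M$, (5) gives $y_r\le0$. Hence $\partial_rG(p)\le0$.

**Conclusion.** Fix $s$, independently of $\varepsilon$, so that the error in Lemma 3 is at most $\eta/4$. If $q\ge0$ and $G(q)$ is large, then $|q|$ is large and $|\Pi q|\ge\rho|q|/3$. The ball of radius $s$ about $q$ then lies in $\Omega$.

So $\Phi$ has drift at most $-\eta/4$ above a constant level. Lemma 4 gives $\mathbb Ee^{G(Q)/C}\le C$. Finally, if $q\ge0$ and $q\notin\mathcal K(2\rho)$, then $G(q)\ge|\Pi q|/2\ge\rho|q|/3$. Markov's inequality completes the proof. ∎

### C.2 Proof of Proposition 3

Put $\kappa=\gamma/2$ and write $w=\nu\cdot p$. For $s\ge1$, let

$$\Omega=\{p\in\mathcal K(3\rho):w\ge Ms\},$$

where $M\ge\gamma^{-2}$ is large and independent of $s$.

**Step 1: the actions used near the bottleneck.** Let $p\in\Omega$, let $q\in\mathbb Z_+^R$ satisfy $|q-p|\le s$, and put $n=q/|q|$. Then $|q/w-\nu|\le3\rho+\gamma^2\le K\gamma$. Hence both $|n-\nu|$ and $\big||q|/w-1\big|$ are at most $K\gamma$.

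It follows that the reward $(|q|/w)(n\cdot\bar\sigma-\kappa v_n)$ is within $K\gamma^2$ of

$$u_p=p\cdot\bar\sigma/w-\kappa v_\nu .$$

By Proposition 1(b), Lemma 1(b) and the homogeneity of the gap in the reward,

$$\Delta_{u_p}\le K\gamma^2\quad\text{on }E_s(p). \tag{12}$$

Also $\|u_p-\nu\cdot\bar\sigma\|\le K\gamma$, so $\Delta_\nu\le K\gamma$ on $E_s(p)$. The function $\Delta_\nu$ takes finitely many values. Thus, for small $\gamma$, it vanishes on $E_s(p)$. In particular, every $x$ available at $p$ lies in $\mathcal X_\nu$.

For $r\notin I$, small $\gamma$ and large $M$, we also have

$$p_r\ge(\nu_r-3\rho)w>s+B. \tag{13}$$

Taking $p=Q(t)$ and $s=1$ shows that $\Delta_\nu(Z(t),a(t))=0$ and $\nu\cdot U(t)=0$. This proves part (a).

**Step 2: dual prices for the dispersion.** As the value of a parametric linear program, $V_S$ is convex and piecewise affine on $F$. Choose a full-dimensional affine piece that is active at $\lambda^*$, and let $p^*\in\nu^\perp$ be its gradient. There are finitely many possible $p^*$. For $r\in I$, the function $V_S$ is nondecreasing in direction $e_r$, so $p_r^*\ge0$.

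Define the reduced cost

$$\chi(x)=v_\nu(x)-V_S(\lambda^*)-p^*\cdot(\bar\sigma(x)-\lambda^*).$$

For $x\in\mathcal X_\nu$ we have $v_\nu(x)\ge V_S(\bar\sigma(x))$, and so $\chi(x)\ge0$.

Let $x^*\in\mathcal X_\nu$ attain $V_S(\lambda^*)$. The vector $\bar\sigma(x^*)-\lambda^*$ is nonnegative and supported on $I$, so $\chi(x^*)\le0$. Therefore

$$\chi(x^*)=0,\qquad\bar\sigma(x^*)-\lambda^*\text{ is supported on }\{r\in I:p_r^*=0\}. \tag{14}$$

**Step 3: a norm in which variance is a coordinate.** Define the linear bijection

$$\mathsf Lp=(\Pi p-\kappa wp^*,\ \kappa w)\in\nu^\perp\times\mathbb R .$$

On $\Omega$ we have $\kappa w\le|\mathsf Lp|\le K_3\kappa w$, where $K_3=6K_2+|p^*|+1$. Put $k=1/(4K_3)$. Choose $\omega\le k$ such that $\omega\le kp_r^*$ for each $r\in I$ with $p_r^*>0$.

Apply Lemma 2, with this $\omega$, to the vectors $\pm(e_r,0)$ for $r\in I$, together with

$$d_{x,x'}=\big(\bar\sigma(x')-\bar\sigma(x),\ \chi(x)-\chi(x')\big),\qquad x,x'\text{ extreme in }\mathcal X_\nu .$$

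The resulting norm $N_2$ and margin $\mu_2$ depend on $\nu$ and $p^*$. They do not depend on $\gamma$, or otherwise on $\lambda^*$.

Let $p\in\Omega$ be within distance $s$ of the orthant, and write $(y,y_0)=\nabla N_2(\mathsf Lp)$. Then $y_0\ge1/K_3-\omega\ge k$.

Let $x$ be available at $p$, and let $x'$ be an extreme point of $\mathcal X_\nu$. By (1) and (12),

$$d_{x,x'}\cdot\mathsf Lp=w\big(u_p(x')-u_p(x)\big)\le K\gamma^2w\le\mu_2|\mathsf Lp|$$

for small $\gamma$. Thus $d_{x,x'}\cdot(y,y_0)\le0$ by (5). By convexity this holds for every $x'\in\mathcal X_\nu$. Taking $x'=x^*$ gives

$$y\cdot(\bar\sigma(x^*)-\bar\sigma(x))\le-y_0\chi(x)\le-k\chi(x).$$

If $r\in I$ and $p_r^*=0$, then $-(e_r,0)\cdot\mathsf Lp=-p_r\le s$, and so $y_r\ge0$ for large $M$. By (14), $y\cdot\lambda^*\le y\cdot\bar\sigma(x^*)$. Hence

$$y\cdot(\lambda^*-\bar\sigma(x))\le-k\chi(x). \tag{15}$$

**Step 4: the drift.** Put $G(p)=N_2(\mathsf Lp)+k\,p^*\cdot p$. For $e\in\nu^\perp$ we have $\nabla G(p)\cdot e=(y+kp^*)\cdot e$. Since $\lambda^*-\bar\sigma(x)\in\nu^\perp$, (15) gives

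$$\nabla G(p)\cdot(\lambda^*-\bar\sigma(x))\le-k\big(v_\nu(x)-V_S(\lambda^*)\big).$$

So condition (i) of Lemma 3 holds with $f=k(v_\nu-V_S(\lambda^*))-C\varepsilon$.

For condition (ii), suppose that $p_r\le s+B$. By (13), $r\in I$, and so $\partial_rG(p)=y_r+kp_r^*$. If $p_r^*=0$, then (5) gives $y_r\le0$. If $p_r^*>0$, then $p_r\le\kappa wp_r^*/2$ for large $M$, and

$$y_r\le\frac{p_r-\kappa wp_r^*}{|\mathsf Lp|}+\omega\le-\frac{p_r^*}{2K_3}+\omega\le-kp_r^* .$$

In both cases $\partial_rG(p)\le0$.

Lemma 3 now applies. If $Q\in\mathcal K(2\rho)$ and $\nu\cdot Q\ge M's$, for a suitable constant $M'$, then the ball of radius $s$ about $Q$ lies in $\Omega$. Elsewhere the increments of $\Phi$ are bounded independently of $s$. The stationary mean increment of $\Phi$ is zero. With Proposition 2, this gives

$$\mathbb E\,v_\nu(Z,a)-V_S(\lambda^*)\le C\Big(\varepsilon+\frac1s+\mathbb P(\nu\cdot Q<M's)+e^{-s/C}\Big). \tag{16}$$

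**Step 5: the workload is rarely small.** Let $J$ bound the increments of $W$. For $m\ge0$, let $\Psi$ be the convex function on $\mathbb R_+$ with $\Psi'(w)=\min(w,m+J)$.

The first-order Taylor remainder of $\Psi$ over one slot is nonnegative. On $\{W(t)\le m\}$ it equals $(W(t+1)-W(t))^2/2$. The arrivals are independent of the rest of the increment, so this has conditional mean at least $V_A^\varepsilon/2$.

By (2) and $Y\ge0$, the first-order term has mean at least $-(m+J)\varepsilon$. Stationarity therefore gives

$$\mathbb P(W\le m)\le2(m+J)\varepsilon/V_A^\varepsilon .$$

Hence $\mathbb P(\nu\cdot Q<M's)\le C\varepsilon s$. Taking $s=\varepsilon^{-1/2}$ in (16) proves part (b). ∎
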